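# A Short Proof of the Mean-Semivariance Trust Region Bound via a Difference of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-semivariance (MSV) criterion penalizes a policy only for rewards that fall below its own long-run average. Ma, Ma, Xia, and Zhao (2022) showed that a trust region step on a surrogate reward obeys a performance lower bound for this criterion. We give a short, self-contained proof of their theorem. After the upside part of the centered reward is discarded, the new semivariance is bounded by an ordinary square. Expanding that square produces the surrogate reward and leaves a difference of two squares, only one of which needs an estimate. The proof also lowers the constant in the quadratic term from 12 to 4, and a two-armed bandit shows that 4 is optimal.

## 1. Introduction

A risk-averse agent in reinforcement learning (RL) wants to avoid unusually low rewards, but has no reason to avoid unusually high ones. Semivariance (Markowitz, 1959) expresses this preference. In a Markov decision process (MDP) it is awkward to optimize, because a policy update moves both the reward distribution and the threshold below which rewards are penalized.

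Ma et al. (2022) handle this with a surrogate reward built from the current policy. Their main guarantee, Theorem 7 of their paper, bounds from below the change in MSV after a trust region step. Its proof first derives a difference formula using a pseudo mean, and then inserts the surrogate by adding and subtracting terms. Two remainders are estimated separately, one of them by distinguishing four cases. The average-reward trust region theorem and a perturbation bound for steady-state distributions are taken from earlier papers.

This note makes three contributions. *First*, we replace the pseudo mean, the rearrangement and the case analysis with the expansion of one square (Theorem 1). The surrogate reward comes out of this expansion, and only one remainder has to be estimated. *Second*, we deduce the trust region bound with 4 in place of 12 (Theorem 2). We assume no trust region theorem, and we prove the perturbation bound that we use. Theorem 1, Lemma 1 and Theorem 2 make up the whole argument. *Finally*, we recover the derivative and gradient formulas of Ma et al., show that the constant 4 is sharp, and correct a separate claim of theirs about deterministic policies.

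## 2. Related Work

We describe the closest results and the ideas borrowed from them.

### 2.1 Mean-Semivariance

The surrogate reward, the trust region problem and the form of the bound are due to Ma et al. (2022), whose proof is the only earlier one we know. Writing semivariance as a quadratic minimized over nonnegative slack variables is classical in portfolio selection (Markowitz, Todd, Xu, & Yamane, 1993). Our first step amounts to holding the slack at its value under the current policy. The resulting pointwise inequality is equivalent to the upper estimate that Ma et al. verify by cases. The better constant comes from keeping the terms of its expansion together. For total rewards, Baier, Piribauer, and Starke (2024) show that a semivariance penalty can make randomization necessary.

### 2.2 Mean-Variance

For the mean-variance (MV) criterion, the performance difference equals an expected advantage plus a nonnegative square. This is shown by Xia (2020, Lemma 1) for average rewards and by Bisi et al. (2020) for discounted rewards. Theorem 1 is a semivariance counterpart of these identities. Zhang, Liu, and Whiteson (2021) reduce MV optimization to standard RL by holding an auxiliary variable fixed during each policy update.

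### 2.3 Average-Reward Trust Region Methods

Zhang and Ross (2021) extended the trust region analysis of Schulman et al. (2015) to average rewards using Kemeny's constant; see also Ma, Tang, Xia, Yang, and Zhao (2021). The underlying perturbation bound goes back to work on mean first passage times by Cho and Meyer (2000) and Hunter (2006). Lemma 1 is therefore known, and its state-action form is Lemma 1 of Ma et al. (2022). We include the classical first passage argument so that no step is left to a citation.

## 3. Preliminaries

Consider an ergodic MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition probabilities $P(x\mid s,a)$ and rewards $|r(s,a)|\le R_{\max}$. Each stationary randomized policy $\mu$ induces an irreducible, aperiodic transition matrix $P_\mu$. Its steady-state distribution is a row vector $\pi>0$, and we put $\rho(s,a)=\pi(s)\mu(a\mid s)$. Primes mark the quantities of a second policy $\mu'$. For a function $F$ on $\mathcal S\times\mathcal A$, write

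$$
\rho[F]=\sum_{s,a}\rho(s,a)F(s,a),\qquad \Delta[F]=\rho'[F]-\rho[F].
$$

The functional $\Delta$ is linear and vanishes on constants.

Let $\eta=\rho[r]$ be the average reward, and let $(\cdot)_-=\min\{0,\cdot\}$. Split the centered reward as $r-\eta=u+v$, where

$$
u=(r-\eta)_-,\qquad v=\max\{0,r-\eta\}.
$$

Throughout, $u$ and $v$ refer to the current policy $\mu$. The semimean, the semivariance and the MSV criterion with weight $\beta\ge0$ are

$$
\eta_-=\rho[u],\qquad \zeta_-=\rho[u^2],\qquad \xi_-=\eta-\beta\zeta_- .
$$

The surrogate reward of Ma et al. (2022) is

$$
g=(1+2\beta\eta_-)\,r-\beta u^2 .
$$

A reward function $F$ has value function $V_F^\mu(s)=\sum_{t\ge0}\mathbb E_\mu[F(s_t,a_t)-\rho[F]\mid s_0=s]$ and advantage function

$$
A_F^\mu(s,a)=F(s,a)-\rho[F]+\sum_xP(x\mid s,a)V_F^\mu(x)-V_F^\mu(s).
$$

We have $\mathbb E_{a\sim\mu}[A_F^\mu(s,a)]=0$ at every state. Under $\rho'$, the current state and the next state both have law $\pi'$. The two value terms therefore cancel on averaging, which gives the standard difference formula (Cao, 2007)

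$$
\rho'[A_F^\mu]=\Delta[F]. \tag{1}
$$

Let $h(s,x)$ be the expected time to reach $x$ from $s$ under $\mu$, with $h(x,x)=0$. Kemeny's constant is

$$
\kappa=1+\sum_xh(s,x)\pi(x),
$$

which does not depend on $s$ (Kemeny & Snell, 1960, Theorem 4.4.10). This is the normalization of Zhang and Ross (2021), where the summand 1 comes from the mean return time $1/\pi(s)$.

## 4. Perturbation Analysis

We first bound the effect of a policy change on MSV, and then its effect on the steady-state distribution.

### 4.1 Performance Difference Inequality

**Theorem 1.** *Any two policies $\mu,\mu'$ satisfy*

$$
\xi_-'-\xi_-\ \ge\ \rho'[A_g^\mu]+\beta\,\Delta[u]^2-\beta\,\Delta[v]^2. \tag{2}
$$

*Proof.* Put $d=\eta'-\eta=\Delta[r]=\Delta[u]+\Delta[v]$. The distance from $r-\eta'$ to the half-line $[0,\infty)$ is $|(r-\eta')_-|$, and $v$ lies in that half-line. Hence

$$
(r-\eta')_-^2\le(r-\eta'-v)^2=(u-d)^2 .
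$$

Average under $\rho'$ and subtract $\zeta_-=\rho[u^2]$. Using $\rho'[u]=\eta_-+\Delta[u]$ and then $d-\Delta[u]=\Delta[v]$, we get

$$
\begin{aligned}
\zeta_-'-\zeta_-&\le\Delta[u^2]-2\eta_-d-2d\,\Delta[u]+d^2\\
&=\Delta[u^2-2\eta_-r]+\Delta[v]^2-\Delta[u]^2 .
\end{aligned}
$$

Substitute this into $\xi_-'-\xi_-=\Delta[r]-\beta(\zeta_-'-\zeta_-)$. The terms linear in $\Delta$ add up to $\Delta[g]$, which equals $\rho'[A_g^\mu]$ by Equation 1. ∎

In the MV identity of Xia (2020), the correction to the expected advantage is $+\beta\Delta[r]^2$. Equation 2 shows what changes for semivariance. A shift in the average of the downside part still helps, and the only possible loss comes from a shift in the average of the upside part.

### 4.2 Steady-State Perturbation Bound

The trust region of radius $\epsilon_\mu$ around $\mu$ consists of the policies $\mu'$ with

$$
\mathbb E_{s\sim\pi}D_{\rm TV}\big(\mu'(\cdot\mid s)\,\|\,\mu(\cdot\mid s)\big)=\frac12\sum_{s,a}\pi(s)\,|\mu'(a\mid s)-\mu(a\mid s)|\le\epsilon_\mu. \tag{3}
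$$

**Lemma 1.** *If Equation 3 holds, then $\|\pi'-\pi\|_1\le2(\kappa'-1)\epsilon_\mu$ and $\|\rho'-\rho\|_1\le2\kappa'\epsilon_\mu$.*

*Proof.* The matrix $H(s,x)=h'(s,x)\pi'(x)$ is nonnegative, and its rows sum to $\kappa'-1$. With $e$ the column vector of ones, we claim that

$$
(I-P_{\mu'})H=e\pi'-I .
$$

Off the diagonal, this is the first-step equation $h'(s,x)=1+\sum_yP_{\mu'}(s,y)h'(y,x)$ multiplied by $\pi'(x)$. The two sides thus differ by a diagonal matrix. Both vanish when multiplied on the left by $\pi'>0$, so that diagonal matrix is zero.

Multiplying the claim on the left by $\pi=\pi P_\mu$ gives $\pi'-\pi=\pi(P_\mu-P_{\mu'})H$. Therefore

$$
\|\pi'-\pi\|_1\le(\kappa'-1)\sum_{s,a,x}\pi(s)\,|\mu(a\mid s)-\mu'(a\mid s)|\,P(x\mid s,a)\le2(\kappa'-1)\epsilon_\mu .
$$

Finally, $\rho'-\rho=(\pi'-\pi)\mu'+\pi(\mu'-\mu)$ entrywise, so $\|\rho'-\rho\|_1\le\|\pi'-\pi\|_1+2\epsilon_\mu$. ∎

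## 5. Optimization Guarantees

We now prove the trust region bound, and then derive the first-order formulas from the same estimates.

### 5.1 MSV Trust Region Method

The method of Ma et al. (2022) maximizes

$$
\mathcal L_g^\mu(\mu')=\mathbb E_{s\sim\pi,\,a\sim\mu'}[A_g^\mu(s,a)]
$$

subject to Equation 3. The next theorem covers every feasible policy, so it covers the maximizer in any parameterized class.

**Theorem 2.** *Suppose that $\mu'$ satisfies Equation 3, and put $\epsilon_g=\max_s|\mathbb E_{a\sim\mu'}[A_g^\mu(s,a)]|$. Then*

$$
\xi_-'-\xi_-\ \ge\ \mathcal L_g^\mu(\mu')-2(\kappa'-1)\epsilon_g\epsilon_\mu-4\beta(\kappa')^2R_{\max}^2\epsilon_\mu^2 .
$$

*Proof.* By Lemma 1,

$$
\big|\rho'[A_g^\mu]-\mathcal L_g^\mu(\mu')\big|
=\Big|\sum_s\big(\pi'(s)-\pi(s)\big)\,\mathbb E_{a\sim\mu'}[A_g^\mu(s,a)]\Big|
\le\epsilon_g\|\pi'-\pi\|_1\le2(\kappa'-1)\epsilon_g\epsilon_\mu. \tag{4}
$$

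Since $0\le v\le2R_{\max}$, the lemma also gives

$$
|\Delta[v]|=|\Delta[v-R_{\max}]|\le R_{\max}\|\rho'-\rho\|_1\le2\kappa'R_{\max}\epsilon_\mu .
$$

Insert both estimates into Equation 2 and drop the nonnegative term $\beta\Delta[u]^2$. ∎

**Remark 1.** Theorem 7 of Ma et al. (2022) is this inequality for the maximizer, with 12 in place of 4, so it follows at once. Their displayed statement omits the subscript of $\xi_-$, which is present in their proof.

### 5.2 MSV Policy Gradient Method

The following corollary contains the performance derivative formula and the policy gradient theorem of Ma et al. (2022, Theorems 4 and 6).

**Corollary 1.** *Fix $\mu$, and let $\delta=\max_sD_{\rm TV}(\mu'(\cdot\mid s)\,\|\,\mu(\cdot\mid s))$. Then*

$$
\xi_-'-\xi_-=\mathcal L_g^\mu(\mu')+O(\delta^2),
$$

*with a constant independent of $\mu'$. In particular, along the mixture $(1-\nu)\mu+\nu\mu'$, and for a policy that is differentiable in a parameter $\theta$ ranging over an open set,*

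$$
\frac{d\xi_-}{d\nu}\Big|_{\nu=0}=\mathcal L_g^\mu(\mu'),\qquad
\nabla_\theta\xi_-=\mathbb E_{s\sim\pi,\,a\sim\mu}\big[\nabla_\theta\log\mu(a\mid s)\,A_g^\mu(s,a)\big].
$$

*Proof.* The convex function $x\mapsto x_-^2$ lies above its tangent at $r-\eta$, so $(r-\eta')_-^2\ge u^2-2u\,\Delta[r]$. Averaging as in Theorem 1 gives

$$
\xi_-'-\xi_-\le\rho'[A_g^\mu]+2\beta\,\Delta[r]\,\Delta[u].
$$

Lemma 1, with the two policies exchanged, bounds both $\|\pi'-\pi\|_1$ and $\|\rho'-\rho\|_1$ by $2\kappa\delta$. Together with Equation 2, this shows that $\xi_-'-\xi_-=\rho'[A_g^\mu]+O(\delta^2)$.

Since $\mathbb E_{a\sim\mu}[A_g^\mu(s,a)]=0$, we have $\epsilon_g\le2\delta\max|A_g^\mu|$. The first inequality in Equation 4 then gives $\rho'[A_g^\mu]=\mathcal L_g^\mu(\mu')+O(\delta^2)$. Both derivative formulas follow by differentiating

$$
\mathcal L_g^\mu(\mu')=\sum_{s,a}\pi(s)\big(\mu'(a\mid s)-\mu(a\mid s)\big)A_g^\mu(s,a),
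$$

which is affine in $\mu'$. ∎

**Remark 2.** The exact difference formula of Ma et al. (2022, Theorem 3) also needs no pseudo mean. Put $f=r-\beta u^2$. The definitions give $\xi_-'-\xi_-=\Delta[f]-\beta\rho'[(r-\eta')_-^2-u^2]$, and Equation 1 turns $\Delta[f]$ into $\rho'[A_f^\mu]$.

## 6. Examples

Two small problems answer the following questions:

- Can the constant 4 in Theorem 2 be reduced?
- Does MSV always have a deterministic optimal policy, as MV does?

### 6.1 Bandit Problem

Take one state and two actions with rewards $-R_{\max}$ and $R_{\max}$, so that $\kappa'=1$. Let $\beta,R_{\max}>0$ and $0<\epsilon_\mu<1$, and let $\mu$ always choose the first action. Then $u=0$, $\zeta_-=0$ and $g=r$.

The trust region maximizer chooses the second action with probability $\epsilon_\mu$. Thus $\mathcal L_g^\mu(\mu')=\eta'-\eta=2R_{\max}\epsilon_\mu$ and $\zeta_-'=(1-\epsilon_\mu)(2R_{\max}\epsilon_\mu)^2$, which gives

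$$
\xi_-'-\xi_-=\mathcal L_g^\mu(\mu')-4(1-\epsilon_\mu)\beta R_{\max}^2\epsilon_\mu^2 .
$$

Letting $\epsilon_\mu\to0$ shows that Theorem 2 fails with any constant below 4.

### 6.2 Two-State Problem

Theorem 5 of Ma et al. (2022) asserts that an optimal policy satisfies $A_g^\mu\le0$ and can be chosen deterministic. The first assertion follows from Corollary 1: changing $\mu$ to play $a$ at the single state $s$ gives the directional derivative $\pi(s)A_g^\mu(s,a)$. The second assertion, which the trust region bound does not use, is false.

Let $\mathcal S=\{0,1\}$, $\mathcal A=\{1/8,1/4\}$, $P(1\mid s,a)=a$, $r(s,a)=s$ and $\beta=4$. As the policy varies, $p=\pi(1)$ ranges over $[1/8,1/4]$, and

$$
\xi_-=p-4(1-p)p^2,\qquad \frac{d\xi_-}{dp}=(1-2p)(1-6p).
$$

The unique maximum on this interval is at $p=1/6$. A deterministic policy that plays $a_s$ in state $s$ has $p=a_0/(1+a_0-a_1)\in\{1/8,\,1/7,\,2/9,\,1/4\}$. Hence no deterministic stationary policy is optimal.

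## 7. Conclusion

The MSV trust region bound follows from the expansion of one square and the first-step equation for hitting times. The expansion explains where the surrogate reward comes from. It also bounds the loss caused by the moving mean by a single term, the squared change in the average upside reward. Estimating that term gives the theorem of Ma et al. (2022) with the optimal constant in its quadratic term.
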